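# AN EXACT LIPSCHITZ CRITERION FOR THE DISCRETE MAXIMUM PRINCIPLE IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Magnanti proved the discrete maximum principle for continuously differentiable dynamics without using Brouwer's theorem. We determine how far this smoothness can be relaxed for Lipschitz systems in Hilbert space whose velocity sets are convex and satisfy a relative interior condition. Let the dynamics be differentiable along the reference trajectory, with a remainder of Lipschitz modulus at most $\kappa_t$ at stage $t$. For any linearization that admits no multipliers, every such problem has a better process if and only if some positive combination of explicit quadratic forms has finite index. For a family of shooting problems the threshold is $\sum_t\arcsin\kappa_t=\pi/2$. Below it, a contraction argument proves the principle. At and above it, the principle is false in infinite dimensions, and in finite dimensions it implies Brouwer's theorem.

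## Introduction

Halkin's proof of the discrete maximum principle [8] rests on Brouwer's fixed-point theorem. Magnanti [15] replaced that theorem by the implicit function theorem and separation. His cost and inequality constraints need only be differentiable at the optimum, but his dynamics and equality constraints must be continuously differentiable. We ask how much of this last hypothesis can be given up.

Two partial answers are known. In finite dimensions, continuous equality constraints that are differentiable at the optimum still yield multipliers, by a return to Brouwer's theorem [9], [3]. In infinite dimensions, continuous differentiability and a range condition suffice [10], [1]; see [14] for a general finite codimension condition. Graves' theorem [7] also tolerates a Lipschitz remainder that is smaller than the modulus of surjectivity.

The smallest perturbation that destroys regularity is found in [5], and in [12] for block perturbations in finite dimensions. The linear perturbations that give those radii change the derivative, and so change the adjoint equations. We need perturbations that leave all first order data fixed and still remove every better process. By [9], continuous perturbations of this kind do not exist in finite dimensions. Their existence in Hilbert space is to be expected from the failure of Brouwer's theorem there [11]. The problem is to find exactly when they exist, given that each stage sees only its own state.

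We attach an index $d(\kappa)$ to the linearization and the stagewise moduli $\kappa=(\kappa_t)$. Under hypotheses (H1)–(H4) below, we prove the following.

- If $d(\kappa)<\infty$, the maximum principle holds, and Brouwer's theorem is used only in dimension $d(\kappa)$ (Theorem 1). Magnanti's setting reduces to $d=0$.
- If $d(\kappa)=\infty$, there is an everywhere differentiable system with the same first order data and moduli in which the reference process is optimal for every terminal objective (Theorem 2).
- For a family of shooting problems, the index jumps at $\sum_t\arcsin\kappa_t=\pi/2$. In the finite dimensional members of this family, the dimension in which Theorem 1 uses Brouwer's theorem is exactly the dimension of the fixed-point problems that they encode (Theorem 3).

The main contribution is Theorem 2 and its exact agreement with Theorem 1. The proof of Theorem 1 combines Magnanti's mixing of controls with the familiar splitting into a contraction and a finite dimensional part.

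Two lemmas carry the argument. The first is a form of the convexity of the joint essential numerical range [13]. The same idea makes diagonal scalings exact in robust control [16], [2]. The second uses a logarithmic cutoff to make a map with zero derivative act like a prescribed linear map on the tail of every vector.

All spaces are real Hilbert spaces, and derivatives are Fréchet derivatives. A *cofinite* subspace is a closed subspace of finite codimension. The *index* of a bounded quadratic form is the least codimension of a closed subspace on which the form is coercive; it is $\infty$ if no cofinite subspace will do. We write
$$\operatorname{lip}(r)=\limsup_{x,x'\to0,\ x\ne x'}\frac{|r(x)-r(x')|}{|x-x'|}.$$
Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,2]$, $\chi=1$ on $[3,\infty)$ and $|\chi'|\le2$. On any space, put
$$m(x)=\frac{|x|^2}{4+4|x|^2},\qquad \ell(x)=-\log m(x).$$
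For $x\neq0$ we have $\ell>1$ and $|\nabla\ell|\le m^{-1/2}$.

**Lemma 1 (Alternative for quadratic forms):** Let $J_0,\dots,J_T$ be bounded quadratic forms on a Hilbert space $\mathcal P$. Exactly one of the following holds.

(i) For some $w_0,\dots,w_T>0$, the form $\sum_t w_tJ_t$ has finite index.

(ii) For every $\eta>0$, every cofinite subspace contains a unit vector $p$ with $J_t(p)\le\eta$ for all $t$.

**Proof:** The two statements are clearly incompatible, and (i) holds if $\dim\mathcal P<\infty$. Suppose that $\dim\mathcal P=\infty$. For cofinite $M$, let $K(M)\subset\mathbb R^{T+1}$ be the closure of the image of the unit sphere of $M$ under $J=(J_0,\dots,J_T)$. These nonempty compact sets form a family directed downward. Hence their intersection $K$ is nonempty, and each neighborhood of $K$ contains some $K(M)$.

The set $K$ is convex. Indeed, given $k,k'\in K$ and a cofinite $M$, choose a unit $p\in M$ with $J(p)$ close to $k$. Then choose a unit $p'\in M$ with $J(p')$ close to $k'$, orthogonal to $p$ for the inner product and for each of the forms. For $0\le\lambda\le1$, the unit vector $\sqrt\lambda\,p+\sqrt{1-\lambda}\,p'$ has image $\lambda J(p)+(1-\lambda)J(p')$. Thus $\lambda k+(1-\lambda)k'\in K(M)$.

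If $K$ meets the nonpositive orthant, (ii) holds. Otherwise, separation gives $w\ge0$ and $c>0$ with $w\cdot k>c$ on $K$. A small perturbation makes every $w_t$ positive. The inequality then holds on some $K(M)$, which gives (i). ∎

**Lemma 2 (Imitation Lemma):** Let $(a_i)$ and $(b_i)$ be orthogonal sequences in $X$ and $Y$, with $b_i\ne0$ and $\limsup|a_i|/|b_i|\le\kappa<\infty$. There is a Lipschitz map $r:X\to Y$, of class $C^\infty$ off the origin, such that $r(x)=O(|x|^2)$, $\operatorname{lip}(r)\le\kappa$, and, for each $x\in X$,
$$\langle b_i,r(x)\rangle=\langle a_i,x\rangle\quad\text{for all sufficiently large }i.\tag{1}$$

**Proof:** Put $k_i=|a_i|/|b_i|$ and $k=\sup k_i$. Let $y_i(x)=\langle a_i,x\rangle/|a_i|$, with $y_i=0$ if $a_i=0$. Define $r(0)=0$ and, for $x\neq0$,
$$\sigma_i=\sum_{j\ge i}(y_j^2+4^{-j}),\qquad \theta_i=\frac{\log\sigma_i}{\log m},\qquad r(x)=\sum_i\chi(\theta_i)\,k_iy_i\,\frac{b_i}{|b_i|}.$$
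The numbers $\sigma_i$ decrease to zero. We have $\chi(\theta_i)=0$ if $\sigma_i\ge m^2$, and $\chi(\theta_i)=1$ if $\sigma_i\le m^3$. The first fact gives $|r(x)|\le k\,m(x)$, and the second gives (1).

Each $x\ne0$ satisfies $\sigma_n<m^3$ for some $n$, and this inequality persists near $x$. Near $x$, therefore, $r$ is a bounded linear map plus finitely many smooth terms.

It remains to bound $Dr$. Let $I=\{i:m^3\le\sigma_i\le m^2\}$, a finite set of consecutive indices. Since $|\nabla\sigma_i|\le2\sigma_i^{1/2}$, for $i\in I$ we have
$$|\nabla\theta_i|\le\frac{2\sigma_i^{-1/2}+3m^{-1/2}}{\ell}\le\frac{5}{\ell\,\sigma_i^{1/2}}.\tag{2}$$
Also $y_i^2/\sigma_i\le1-\sigma_{i+1}/\sigma_i\le\log(\sigma_i/\sigma_{i+1})$. Use this for all indices of $I$ except the last, and the bound $1$ for the last. This gives
$$\sum_{i\in I}y_i^2/\sigma_i\le1+\ell.$$
Now differentiate first the factors $y_i$ and then the factors $\chi(\theta_i)$. By orthogonality,
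$$\|Dr(x)\|\le\sup\{k_i:4^{-i}\le m(x)^2\}+10k\,\frac{\sqrt{1+\ell(x)}}{\ell(x)}.$$
The right side is bounded, and its upper limit as $x\to0$ is at most $\kappa$. Since $r$ is continuous at $0$, both Lipschitz assertions follow. ∎

## I. Problem Statement

Let $X_0,\dots,X_{T+1}$ be Hilbert spaces and let $\Omega_0,\dots,\Omega_{T-1}$ be sets. Problem P is to choose $x_t\in X_t$ and $u_t\in\Omega_t$ so as to
$$\begin{aligned}\text{maximize }\ &g_0(x_T)\\ \text{subject to }\ &x_{t+1}=f_t(x_t,u_t)&&(t=0,\dots,T-1),\\ &g(x_T)=0,\\ &q_t(x_t)\le0&&(t=0,\dots,T).\end{aligned}$$
Here $g$ takes values in $X_{T+1}$, and each $q_t$ has finitely many components. A fixed initial state corresponds to $X_0=\{0\}$. A $C^1$ initial constraint with surjective derivative can be absorbed by parametrizing its zero set locally by the tangent space.

Fix a feasible reference process with controls $\bar u_t$, and translate so that its states are all $0$. We treat the terminal constraint as one more stage: $f_T=g$, $\Omega_T$ is a single point, and $x_{T+1}=0$. Let $V_t=f_t(0,\Omega_t)$, and let $W_t$ be the closed linear span of $V_t$. Given finite numbers $\kappa_t\ge0$, our hypotheses for $t=0,\dots,T$ are:

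H1) For each $u\in\Omega_t$, the map $f_t(\cdot,u)$ is Lipschitz near $0$. Moreover,
$$f_t(x,\bar u_t)=B_tx+r_t(x),$$
where $B_t$ is bounded and linear, $r_t(x)=o(|x|)$, and $\operatorname{lip}(r_t)\le\kappa_t$.

H2) For each $x$, the set $f_t(x,\Omega_t)$ is convex.

H3) The functions $g_0$ and $q_t$ are differentiable at $0$.

H4) There are $\delta>0$ and maps $A_t(x)\in X_{t+1}$ and $D_t(x)\in\mathcal L(W_t,X_{t+1})$, both Lipschitz near $0$, such that $D_t(0)$ is the inclusion and
$$A_t(x)+D_t(x)v\in f_t(x,\Omega_t)\quad\text{for $x$ near $0$ and }v\in W_t,\ |v|\le\delta.$$

**Remark 1:** When $\dim W_t<\infty$, (H4) follows from (H1) and (H2). As in [15, Remark 2], only finitely many controls are needed. Choose $u^j$ so that the vectors $f_t(0,u^j)$ form a basis of $W_t$. Let $A_t(x)$ be the average of $f_t(x,\bar u_t)$ and the $f_t(x,u^j)$. Let $D_t(x)$ send $f_t(0,u^j)$ to $f_t(x,u^j)-f_t(x,\bar u_t)$.

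The *maximum principle* asserts that there are $p_t\in X_t$ $(1\le t\le T+1)$, $\beta_0\ge0$ and $\lambda_t\le0$, not all zero, satisfying the following conditions with $p_0=0$.

1) Hamiltonian maximization: $\langle p_{t+1},f_t(0,u)\rangle\le\langle p_{t+1},f_t(0,\bar u_t)\rangle$ for all $u\in\Omega_t$.

2) Adjoint equations: $p_t=B_t^*p_{t+1}+\lambda_t\nabla q_t(0)$ for $t<T$.

3) Transversality: $p_T=B_T^*p_{T+1}+\beta_0\nabla g_0(0)+\lambda_T\nabla q_T(0)$.

4) Complementary slackness: $\lambda_tq_t(0)=0$.

These conditions involve only the *first order data* $B_t$, $V_t$, $\nabla g_0(0)$, $q_t(0)$ and $\nabla q_t(0)$.

On the space $\mathcal P=W_0^\perp\times\dots\times W_T^\perp$ of sequences $p=(p_1,\dots,p_{T+1})$, define
$$\Delta_tp=p_t-B_t^*p_{t+1},\qquad J_t(p)=|\Delta_tp|^2-\kappa_t^2|p_{t+1}|^2\qquad(t=0,\dots,T).$$
The quantity that decides the problem is
$$d(\kappa)=\min_{w_0,\dots,w_T>0}\ \operatorname{index}\Big(\sum_{t=0}^Tw_tJ_t\Big).$$

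**Remark 2:** Always $d(\kappa)\le\dim X_{T+1}$. On the subspace $p_{T+1}=0$, back substitution gives $|p_{t+1}|^2\le C\sum_{s>t}|\Delta_sp|^2$. If the weights increase fast enough, it follows that $\sum w_tJ_t\ge\frac12\sum w_t|\Delta_tp|^2$ there, and the right side is coercive. Thus the moduli are unrestricted when there are only finitely many terminal equations.

**Remark 3:** Replace each space by the $\ell^2$ sum of countably many copies, and replicate $B_t$ and $W_t$ accordingly. The replicated data have finite index if and only if the original data have $d(\kappa)=0$. Coercivity on all of $\mathcal P$ clearly passes to the sum. Conversely, suppose that $\sum w_tJ_t(p)<\eta$ for a unit vector $p$. The copies of $p$ span an infinite dimensional subspace on whose unit sphere the same inequality holds, and this subspace meets every cofinite subspace nontrivially.

## II. The Maximum Principle for Finite Index

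**Theorem 1:** Assume (H1)–(H4) and $d=d(\kappa)<\infty$. If the reference process solves P, then the maximum principle holds. The only fixed-point theorems used in the proof are Banach's and, when $d>0$, Brouwer's in dimension $d$.

**Proof:** Put $X=X_0\times\dots\times X_T$ and $Y=X_1\times\dots\times X_{T+1}$. Let $U$, $V$ and $W$ be the products of the $\Omega_t$, $V_t$ and $W_t$. Write
$$H(x,u)=\big(f_t(x_t,u_t)-x_{t+1}\big)_{t=0}^T,\qquad H(x,\bar u)=Lx+r(x).$$
Then $(L^*p)_t=-\Delta_tp$. Let $c_0\in X$ be the gradient of the objective, and let $c_1,\dots,c_l$ be the negatives of the gradients of the active inequality constraints. We must find $(p,\mu)\ne0$ with $\mu\ge0$ and
$$L^*p+\sum_j\mu_jc_j=0,\qquad\langle p,v\rangle\le0\quad(v\in V).\tag{3}$$

*Step 1: a right inverse up to $d$ dimensions.* Choose weights $w_t$ and a subspace $M\subset\mathcal P$ of codimension $d$ on which $\sum w_tJ_t$ is coercive. There are then $\kappa_t'>\kappa_t$ and $\gamma<1$ such that
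$$\sum_tw_t\kappa_t'^2|p_{t+1}|^2\le\gamma^2\sum_tw_t|(L^*p)_t|^2\qquad(p\in M).\tag{4}$$
Give $X$ and $Y$ the equivalent norms
$$\|x\|^2=\sum_t\frac{|x_t|^2}{w_t},\qquad\|e\|^2=\sum_t\frac{|e_{t+1}|^2}{w_t\kappa_t'^2}.$$
In these norms $r$ is $1$-Lipschitz near $0$. In the dual norms, (4) reads $\|p\|_*\le\gamma\|L^*p\|_*$.

Hence, for $e\in Y$, the functional $L^*p\mapsto\langle p,e\rangle$ is well defined on the closed subspace $L^*M$ and has norm at most $\gamma\|e\|$. Extend it by zero on the $\|\cdot\|_*$-orthogonal complement. The Riesz theorem gives a linear map $R:Y\to X$ with
$$\|Re\|\le\gamma\|e\|,\qquad e-LRe\perp M.$$
Now $M^\perp=W\oplus Z$, where $Z=\mathcal P\ominus M$ has dimension $d$. So there are bounded linear maps $\Lambda:Y\to W$ and $\Gamma:Y\to Z$ with
$$e=LRe+\Lambda e+\Gamma e.\tag{5}$$

*Step 2: separation.* By (5), $LX+W$ has finite codimension. It is the range of a bounded operator, so it is closed. If it is not $Y$, any nonzero $p$ orthogonal to it solves (3) with $\mu=0$. We may therefore assume that $LX+W=Y$.

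By (H2) and (H4), $V$ is convex and has nonempty interior $V^\circ$ in $W$. The open mapping theorem shows that the convex set
$$\mathcal C=\big\{\big(L\xi+v,\ (\langle c_j,\xi\rangle-s_j)_{j=0}^l\big):\ \xi\in X,\ v\in V^\circ,\ s_j>0\big\}$$
is open in $Y\times\mathbb R^{l+1}$. If $0\notin\mathcal C$, some $(p,\mu)\neq0$ is nonpositive on $\mathcal C$. Varying $\xi$, $s$ and $v$ then gives $\mu\ge0$ and (3).

It remains to exclude the case $0\in\mathcal C$. In this case there are $\xi\in X$ and $v^*\in V^\circ$ with
$$L\xi+v^*=0,\qquad\langle c_j,\xi\rangle>0\quad(j=0,\dots,l).$$

*Step 3: mixing controls.* Put $A(x)=(A_t(x_t)-x_{t+1})_t$ and $D(x)v=(D_t(x_t)v_t)_t$. Extending the segment from $A(0)$ slightly beyond $v^*$ gives $u'\in U$ and $0<\nu<1$ with
$$v^*=(1-\nu)H(0,u')+\nu A(0).$$
Let $0<\varepsilon<1$, let $x$ be near $0$, and let $v\in W$ satisfy $|v|\le\varepsilon\nu\delta$. By (H2) and (H4), the set $H(x,U)$ contains
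$$(1-\varepsilon)H(x,\bar u)+\varepsilon(1-\nu)H(x,u')+\varepsilon\nu A(x)+D(x)v.$$
This vector equals
$$Lx+\varepsilon v^*+v+r(x)+n(x,v),\tag{6}$$
where
$$n(x,v)=\varepsilon\big(G(x)-G(0)\big)+\big(D(x)-D(0)\big)v,\qquad G=(1-\nu)H(\cdot,u')+\nu A-H(\cdot,\bar u).$$
The maps $G$ and $D$ are Lipschitz near $0$. Hence, on any region $|x|+|v|=O(\varepsilon)$, the term $n$ has size $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$.

*Step 4: an improved process.* Choose linear maps $S_1:Z\to X$ and $S_2:Z\to W$ with $LS_1z+S_2z=z$. For $e\in Y$ and $z\in Z$, set
$$x=\varepsilon\xi-Re-S_1z,\qquad v=-\Lambda e-S_2z.$$
By (5), $Lx+\varepsilon v^*+v=-e+\Gamma e-z$. Thus (6) vanishes provided that
$$e=r(x)+n(x,v),\qquad z=\Gamma e.\tag{7}$$

Restrict the unknowns to $\|e\|\le\eta\varepsilon$ and $|z|\le\|\Gamma\|\eta\varepsilon$. Then $|x-\varepsilon\xi|+|v|\le C\eta\varepsilon$, with $C$ independent of $\eta$ and $\varepsilon$. Fix $\eta>0$ so small that $|v|\le\varepsilon\nu\delta$ and
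$$\langle c_j,x\rangle\ge\tfrac12\varepsilon\langle c_j,\xi\rangle\qquad(j=0,\dots,l).\tag{8}$$

As $\varepsilon\to0$, the right side of the first equation in (7) is uniformly $o(\varepsilon)$, and its Lipschitz constant in $e$ is at most $\gamma+O(\varepsilon)$. For small $\varepsilon$, Banach's theorem gives a solution $e(z)$ that depends continuously on $z$. The map $z\mapsto\Gamma e(z)$ sends a $d$-dimensional ball into itself, so it has a fixed point. When $d=0$ this last step is empty.

We have found $x=O(\varepsilon)$ and $u\in U$ with $H(x,u)=0$. By (8) and (H3), for small $\varepsilon$ the objective increases and all inequality constraints hold strictly. This contradicts optimality. ∎

**Remark 4:** In Magnanti's setting the spaces are finite dimensional and $\kappa=0$. Either some nonzero $p\in\mathcal P$ has $\Delta_tp=0$ for all $t$, and is itself a multiplier, or $d(0)=0$. His maximum principle for P thus reduces to the case of index zero. His constraint qualification (H5) further excludes $(p,\beta_0)=0$.

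## III. A Converse

**Theorem 2:** Let a problem satisfy (H1)–(H4) with $d(\kappa)=\infty$. Its dynamics, control sets and terminal equation can be replaced so that:

(a) the first order data are unchanged, and (H1)–(H4) hold with the same $\kappa$;

(b) the new $f_t(\cdot,u)$ and $g$ are Lipschitz, everywhere differentiable, and $C^\infty$ off the origin;

(c) every process satisfying the new dynamics and terminal equation has $x_T=0$.

In particular, the reference process is optimal in the new problem, whatever the function $g_0$.

**Proof:** Alternative (ii) of Lemma 1 holds. We may therefore choose unit vectors $p^1,p^2,\dots\in\mathcal P$ in succession, with $J_t(p^i)\le1/i$ for all $t$. We also require that, for each $t$, each of the three sequences
$$(p^i_{t+1})_i,\qquad(B_t^*p^i_{t+1})_i,\qquad(\Delta_tp^i)_i$$
be orthogonal. This imposes only finitely many linear conditions at each step.

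Pass to a subsequence along which $|p^i_{t+1}|\to\pi_t$ for every $t$. Then
$$\limsup_i|\Delta_tp^i|\le\kappa_t\pi_t.$$
If $t\ge1$ and $\pi_t=0$, then $p_t^i=\Delta_tp^i+B_t^*p^i_{t+1}\to0$, so $\pi_{t-1}=0$. Since $\sum\pi_t^2=1$, there is $t_0\le T$ such that $\pi_t>0$ exactly when $t\ge t_0$.

Replace $p^i_1,\dots,p^i_{t_0}$ by zero. The vectors remain in $\mathcal P$, and now $\Delta_tp^i=0$ for $t<t_0$. The vector $\Delta_{t_0}p^i$ changes by $o(1)$ and becomes $-B_{t_0}^*p^i_{t_0+1}$, so these vectors are still orthogonal. Discard finitely many $i$, so that $p^i_{t+1}\neq0$ for all $t\ge t_0$.

For each $t\ge t_0$, Lemma 2 now applies with $a_i=\Delta_tp^i$, $b_i=p^i_{t+1}$ and the bound $\kappa_t$. Call the resulting map $\rho_t$, and let $\rho_t=0$ for $t<t_0$. Define the new problem by
$$f_t(x,u)=B_tx+\rho_t(x)+u,\qquad\Omega_t=V_t,\qquad\bar u_t=0\qquad(t<T),$$
$$g(x)=B_Tx+\rho_T(x)+m(x)\,b,\qquad b=\sum_i2^{-i}p^i_{T+1}.$$
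The function $m$ is smooth and Lipschitz, with $m(0)=0$ and $\nabla m(0)=0$. Each $V_t$ is convex and has nonempty interior in $W_t$. Assertions (a) and (b) follow.

Consider any process satisfying the new equations. Pair the equation of stage $t$ with $p^i_{t+1}$ and sum over $t=0,\dots,T$. The controls drop out because $p^i_{t+1}\perp W_t$. What remains is
$$\sum_{t=0}^T\Big(\langle p^i_{t+1},\rho_t(x_t)\rangle-\langle\Delta_tp^i,x_t\rangle\Big)+2^{-i}\,|p^i_{T+1}|^2\,m(x_T)=0.$$
By (1), every term of the sum vanishes when $i$ is large enough. Hence $m(x_T)=0$, that is, $x_T=0$. ∎

**Corollary 2.1 (Exact criterion):** Fix $\kappa$ and the first order data of a problem satisfying (H1)–(H4). Suppose that these data admit no multipliers. Then the following statements are equivalent.

(i) In every problem with these data that satisfies (H1)–(H4), some feasible process is better than the reference process.

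(ii) $d(\kappa)<\infty$.

**Proof:** Theorem 1 gives (ii) ⇒ (i), and Theorem 2 gives the converse. ∎

**Remark 5:** For finite dimensional data, $d(\kappa)=0$ is a linear matrix inequality in the weights $w_t$. When it holds, Theorem 1 needs no topology. When it fails, Remark 3 and Theorem 2 apply to the infinitely replicated linearization. So an argument that applies equally to all replications cannot admit any further values of $\kappa$.

## IV. An Arcsine Law

We now compute the threshold for a family of shooting problems. The constant is related to the bounds on periods of Lipschitz systems in [4], and the finite dimensional construction uses slowly turning spirals, as in [6].

Let $E$ be a real Hilbert space, and regard its complexification $E_{\mathbb C}=E\oplus iE$ as a real Hilbert space. Put $T=N+1$ and
$$X_0=\{0\},\qquad X_1=\dots=X_T=E_{\mathbb C}\times\mathbb R,\qquad X_{T+1}=E.$$
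Write the state as $(z,\tau)$. Only stage $0$ has a control:
$$x_1=u_0\in\{(y,\tau):y\in E,\ |y|\le1,\ |\tau|\le1\},\qquad\bar u_0=0.$$
Let $B_1=\dots=B_N=I$, $B_T(z,\tau)=\operatorname{Re}z$ and $g_0(z,\tau)=\tau$. There are no inequality constraints.

These data admit no multipliers. Conditions 2) and 3) give $p_1=(p_{T+1},\beta_0)\in E\times\mathbb R$, and condition 1) at $t=0$ forces this vector to vanish.

Take $\kappa_0=\kappa_T=0$ and $\kappa_1,\dots,\kappa_N<1$, and put
$$\alpha=\sum_{t=1}^N\arcsin\kappa_t.$$

**Theorem 3:** For these data and moduli, the following statements hold.

(a) If $\alpha<\pi/2$, then $d(\kappa)=0$.

(b) If $\alpha\ge\pi/2$, then $d(\kappa)=\dim E$. In particular, when $E$ is infinite dimensional, the maximum principle fails for some problem satisfying (H1)–(H4).

(c) Let $\alpha\ge\pi/2$ and $E=\mathbb R^n$, and let $h$ be any Lipschitz map of the closed unit ball of $E$ into itself. There is a problem with these data, satisfying (H1)–(H4), whose feasible processes of positive value are exactly those with
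$$u_0=\big(m(\tau)^2y,\ \tau\big),\qquad0<\tau\le1,\qquad h(y)=y.$$

**Proof:** Membership in $\mathcal P$ means that $p_1\in iE\times\{0\}$. The form $J_0$ is zero, and $J_T(p)=|p_T-(p_{T+1},0)|^2$.

(a) Suppose that $d(\kappa)>0$. By Remark 3 and Lemma 1, the replicated space contains a sequence of unit vectors $p$ along which
$$|p_t-p_{t+1}|\le\kappa_t|p_{t+1}|+o(1)\quad(1\le t\le N),\qquad p_T=(p_{T+1},0)+o(1).$$
Since each $\kappa_t<1$, all the norms $|p_1|,\dots,|p_{T+1}|$ are comparable up to $o(1)$. Hence they stay bounded away from zero. The angle between $p_t$ and $p_{t+1}$ is therefore at most $\arcsin\kappa_t+o(1)$. By the triangle inequality for angles, $p_1$ and $(p_{T+1},0)$ make an angle of at most $\alpha+o(1)$. But these vectors are orthogonal, which contradicts $\alpha<\pi/2$.

(b) Choose $\alpha_t\in[0,\arcsin\kappa_t]$ with $\sum\alpha_t=\pi/2$, and put
$$\omega_t=e^{i\alpha_t}\cos\alpha_t,\qquad c=\prod_t\cos\alpha_t>0.$$
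Then $|1-\omega_t|=\sin\alpha_t\le\kappa_t$ and $\prod\omega_t=ic$.

For $y\in E$, let $p_{T+1}=y$, $p_T=(y,0)$ and $p_t=\omega_tp_{t+1}$ for $1\le t\le N$. Then $p_1=(icy,0)$, so $p\in\mathcal P$, and $J_t(p)\le0$ for every $t$. These sequences form a subspace of dimension $\dim E$. Hence $d(\kappa)\ge\dim E$, and Remark 2 gives equality. The last assertion follows from Theorem 2.

(c) Keep $\alpha_t$, $\omega_t$ and $c$ as in (b), and write $m=m(\tau)$ and $\ell=\ell(\tau)$. For $\tau\ne0$, let
$$\psi(z,\tau)=\chi\big(\log|z|^2/\log m\big),$$
with $\psi(0,\tau)=1$. Let $\psi(z,0)=0$. For $1\le t\le N$, define
$$f_t(z,\tau)=\Big(\big[1+\psi(z,\tau)(\omega_t-1)\big]z,\ \tau\Big).$$
Since $\psi=0$ for $|z|\ge m$, the remainder satisfies $|r_t|\le m\le\tau^2/4$. For $\tau\neq0$, the calculation (2) with $\sigma=|z|^2$ gives
$$\|Dr_t\|\le(1+10/\ell)\sin\alpha_t.$$
Thus $r_t$ is Lipschitz and $\operatorname{lip}(r_t)\le\kappa_t$.

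Extend $h$ to $E$ by making it constant along rays outside the ball. Put $\rho=cm^2$ and
$$g(z,\tau)=\operatorname{Re}z+m\,\big[\operatorname{Im}z-\rho\,h(\operatorname{Im}z/\rho)\big],$$
where the last term in the bracket is $0$ when $\rho=0$. The map $(y,\rho)\mapsto\rho\,h(y/\rho)$ is Lipschitz on $E\times[0,\infty)$. Indeed, it equals $\rho\,h(y/|y|)$ for $|y|\ge\rho$, and its partial derivatives are essentially bounded both there and on $|y|\le\rho$. The remainder of $g$ is thus a product of two Lipschitz functions that vanish at the origin. It is $o(|x|)$ and has modulus $0$. Hypotheses (H1)–(H4) follow.

Consider a feasible process with $\tau>0$. The coordinate $\tau$ is the same at every stage. We have $z_1\in E$ and $z_T=\zeta z_1$, where $\zeta$ is a product of $N$ complex numbers. The $t$-th factor lies on the segment from $1$ to $\omega_t$, so it has argument in $[0,\alpha_t]$ and modulus in $[\cos\alpha_t,1]$. Consequently $\operatorname{Re}\zeta\ge0$, $\operatorname{Im}\zeta\ge0$, and $|z_t|\le|z_T|/c$ for all $t$.

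The terminal equation reads
$$(\operatorname{Re}\zeta+m\operatorname{Im}\zeta)\,z_1=m\rho\,h(\operatorname{Im}z_T/\rho).$$
The coefficient on the left is at least $m|\zeta|$, and $|h|\le1$. Hence $|z_T|\le\rho$, and so $|z_t|\le m^2$ for all $t$. It follows that $\psi=1$ at every stage and $z_T=icz_1$. With $y=z_1/m^2$, the terminal equation becomes $y=h(y)$.

Conversely, let $y=h(y)$ and $0<\tau\le1$, and start from $z_1=m^2y$. Then $|z_t|\le m^2$ throughout, so $z_T=icm^2y$ and $g(z_T,\tau)=0$. ∎

**Remark 6:** For $N\ge2$ equal moduli, the threshold is $\sin(\pi/2N)$. It tends to zero with the horizon, although each stage is locally bi-Lipschitz and has the identity as its derivative. From this value on, the maximum principle for the problems in (c) says precisely that $h$ has a fixed point. It therefore implies Brouwer's theorem in $\mathbb R^n$, since continuous self-maps of the ball are uniform limits of Lipschitz ones. By (b), Theorem 1 uses Brouwer's theorem in the same dimension $n$.

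This finite dimensional equivalence is proved only for the present family. For general first order data, the sharpness statement is Corollary 2.1.
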